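\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{question}{Question}

\newcommand{\mcs}{\mathcal S}
\newcommand{\mcf}{\mathcal F}
\newcommand{\EE}{\mathbb E}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\sn}[1]{\|#1\|_{\mathrm S}}
\DeclareMathOperator{\out}{out}
\DeclareMathOperator{\re}{Re}

\title{On density of subgraphs of powers of hypercubes and weak amenability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider a family of subsets of a finite set with VC-dimension at most $d$. Haussler, Littlestone, and Warmuth bounded by $d$ the density of the graph joining its members at Hamming distance one. We extend this inequality to every distance $k$ in two ways.

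First, the graph joining the members at distance at most $k$ has density at most $90^{\min\{d,k\}}\binom{d+\lceil k/2\rceil}{d}$ times its clique number. For $d\ge2$ this is optimal up to a factor exponential in $\min\{d,k\}$. Second, the $0/1$ matrix of pairs at distance $k$ has Schur multiplier norm at most $5(400k)^{2d}$. For $d\ge 2$ the exponent cannot be smaller than $d$.

We deduce that a locally compact group with a continuous and metrically proper action on a space with measured walls of finite VC-dimension is weakly amenable with Cowling--Haagerup constant $1$. This is a common generalization of the theorem of De Canni\`ere and Haagerup on $SO(n,1)$ and the theorem of Guentner--Higson and Mizuta on finite-dimensional CAT(0) cube complexes.
\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be a finite set and let $\mcs\subseteq 2^X$ have VC-dimension at most $d$. Denote by $G_{\le k}(\mcs)$ the graph on $\mcs$ in which $A$ and $B$ are adjacent when $1\le|A\sd B|\le k$. These graphs are the induced subgraphs of the $k$th powers of hypercubes. For $k=1$, the inequality of Haussler, Littlestone, and Warmuth \cite{HLW} says that the \emph{density} $|E|/|V|$ is at most $d$. It underlies the 1-inclusion prediction strategy and Haussler's packing lemma \cite{Hau}.

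Chepoi, Labourel, and Ratel \cite{CLR} proposed to extend this inequality to larger classes of graphs, and they treated $k=2$. In that case the VC-dimension alone is not enough, since the singletons form a clique. They bounded the density by means of a new parameter, the clique-VC-dimension, and asked whether cliques are the only obstacle: is the density of $G_{\le2}(\mcs)$ always $O(d\omega)$, where $\omega$ is its clique number? Our first theorem settles this for every power.

\begin{theorem}\label{density}
Let $d,k\ge1$, let $\mcs\subseteq2^X$ have VC-dimension at most $d$, and let $G_{\le k}(\mcs)=(V,E)$ have clique number $\omega$. Then
\[
\frac{|E|}{|V|}\le 90^{\min\{d,k\}}\binom{d+\lceil k/2\rceil}{d}\,\omega .
\]
For all $d\ge2$ and $k\ge1$, some family of VC-dimension at most $d$ satisfies the reverse inequality with $90$ replaced by $1/90$.
\end{theorem}

Thus the largest ratio of density to clique number is $\Theta_k(d^{\lceil k/2\rceil})$ for fixed $k$, and $\Theta_d(k^d)$ for fixed $d\ge2$.

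There is also a form of the inequality in which the clique number disappears. The \emph{Schur norm} $\sn M$ of a matrix $M$, also called its factorization norm or $\gamma_2$-norm, is the infimum of $\sup_u\|\xi_u\|\cdot\sup_v\|\eta_v\|$ over all representations $M(u,v)=\langle\xi_u,\eta_v\rangle$ in a Hilbert space. It is bounded on adjacency matrices of cliques and of graphs of bounded degeneracy, while for the $m$-cube it has order $\sqrt m$. Let $M_k(\mcs)$ be the matrix indexed by $\mcs$ whose entry at $(A,B)$ is $1$ if $|A\sd B|=k$, and $0$ otherwise. The following is our main result.

\begin{theorem}\label{schur}
Let $d,k\ge 1$ and let $\mcs\subseteq 2^X$ have VC-dimension at most $d$. Then
\[
\sn{M_k(\mcs)}\le 5\,(400k)^{2d}.
\]
For all $d\ge2$ and all even $k$, some family of VC-dimension at most $d$ has $\sn{M_k(\mcs)}\ge(k/2d)^d$.
\end{theorem}

Polynomial bounds of this kind were proved for trees by Bo\.zejko and Picardello \cite{BP}, and by Mizuta \cite{Miz} for median graphs of finite dimension, that is, for $1$-skeleta of finite-dimensional CAT(0) cube complexes. A median graph of dimension $d$ is a set family of VC-dimension $d$. Theorem \ref{schur} shows that this property alone suffices, with no assumption of convexity or connectedness.

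Such bounds were sought because they imply weak amenability, the approximation property of groups introduced by Cowling and Haagerup \cite{CH}. Say that a space with walls has \emph{VC-dimension} at most $d$ if no $d+1$ walls cut it into $2^{d+1}$ nonempty parts. The remaining terms are defined in Section \ref{walls}.

\begin{theorem}\label{groups}
Let $Z$ be a space with measured walls of finite VC-dimension, with wall pseudometric $\psi$ and base point $o$. Let a locally compact group $\Gamma$ act on $Z$ preserving $\psi$, so that the function $g\mapsto\psi(go,o)$ is continuous and proper. Then $\Gamma$ is weakly amenable with Cowling--Haagerup constant $1$.
\end{theorem}

This contains the theorem of Guentner and Higson \cite{GH} and Mizuta \cite{Miz} on groups acting properly on finite-dimensional CAT(0) cube complexes. It also contains the theorem of De Canni\`ere and Haagerup \cite{DH} on $SO(n,1)$, where infinitely many walls cross pairwise. The hypothesis on the VC-dimension cannot be dropped: $(\mathbb Z/2)\wr F_2$ acts properly on a space with walls \cite{CSV}, but its Cowling--Haagerup constant is not $1$ \cite{OP}.

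\section{Related work}

\subsection{The earlier arguments that we use}
The prediction strategy of \cite{HLW} orients the graph $G_{\le1}$ of every trace of $\mcs$ with out-degrees at most $d$, and guesses an unseen coordinate by following an oriented edge. Haussler \cite{Hau} combined a weighted form of the density inequality with random sampling of coordinates. Lemma \ref{center} below is the leave-one-out estimate of \cite{HLW}, adapted to independent sampling. Lemma \ref{erasure} integrates Haussler's weighted inequality over the sampling rate. The observation that a sparse sample is likely to miss a few altered coordinates is also used in learning under targeted poisoning \cite{HKM}.

On the analytic side, the scheme of \cite{BP,Miz} is to truncate the positive definite kernel $e^{-t\psi}$ and to control the tail by the norms of the matrices $M_k$. We follow it, adding a Poisson sampling step to pass from discrete walls to measured ones.

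\subsection{Other results}
The bound of \cite{CLR} for $k=2$ is proved by shifting. Its authors note that shifting may increase the clique number, and we do not use it. Subgraphs of Cartesian products are studied in \cite{CLR2}. Balla, Hambardzumyan, and Tomon \cite{BHT} proved that a $0/1$ matrix of bounded Schur norm with no large all-ones square submatrix has linearly many ones. This is a qualitative link between Theorems \ref{density} and \ref{schur}.

Every function on a family of VC-dimension $d$ is a polynomial of degree at most $d$ \cite{Smo}, and a distribution on such a family is determined by its $d$-wise marginals; see \cite{YHC}. Lemma \ref{interpolation} is a version of these facts with control of each coefficient. Weighted M\"obius inversion plays a similar role in population recovery \cite{DST}.

Radial Schur multipliers are described for trees in \cite{HSS}, and are studied for products of trees and cube complexes in \cite{Ver}. Ozawa \cite{Oza} bounded the distance-$k$ matrices of hyperbolic graphs of bounded degree. For a survey of weak amenability, see \cite{Ver2}.

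\section{Preliminaries}

\subsection{Traces, twistings, and orientations}
Set families are nonempty. The \emph{trace} of $\mcs$ on $Y\subseteq X$ is $\mcs|_Y=\{A\cap Y:A\in\mcs\}$. The set $Y$ is \emph{shattered} if $\mcs|_Y=2^Y$, and the \emph{VC-dimension} is the largest size of a shattered set. The \emph{twisting} of $\mcs$ by $C\subseteq X$ is $\{A\sd C:A\in\mcs\}$. Twisting preserves distances and the VC-dimension, and passing to traces or subfamilies does not increase the VC-dimension.

Put $\Phi_j(n)=\sum_{i\le j}\binom ni$. We will use
\[
(n/j)^j\le\binom nj\le\Phi_j(n)\le(en/j)^j\qquad(1\le j\le n).
\]
By Sauer's lemma \cite{Sau}, a family of VC-dimension at most $d$ has at most $\Phi_d(n)$ traces on an $n$-set. We need the density inequality in the following form, which is obtained by applying it to all subfamilies and using Hall's theorem.

\begin{lemma}[\cite{HLW}]\label{orientation}
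If $\mcs$ has VC-dimension at most $d$, then $G_{\le1}(\mcs)$ has an orientation with all out-degrees at most $d$.
\end{lemma}

A \emph{$p$-random subset} of a set contains each element independently with probability $p$.

\subsection{The Schur norm}
The Schur norm is a norm, and it has the following standard properties; see \cite[Chapter 5]{Pis}.
\begin{itemize}
\item[(S1)] $\sn{M\circ N}\le\sn M\sn N$, where $\circ$ is the entrywise product.
\item[(S2)] It is unchanged when rows or columns are repeated, or are multiplied by scalars of modulus $1$. The norm of a block-diagonal matrix is the largest norm of a block.
\item[(S3)] If $M$ is real symmetric, then $\sn M$ is at least the average modulus of its eigenvalues.
\item[(S4)] The norm of an infinite matrix is the supremum of the norms of its finite submatrices.
\end{itemize}

\subsection{Measured walls and weak amenability}\label{walls}
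A \emph{wall} of a set $Z$ is a partition of $Z$ into two parts. A \emph{space with measured walls} \cite{CMV,CDH} is a set $Z$ together with a measure space $(\mathcal W,\nu)$ of walls, such that the walls separating any two points $u,v$ form a measurable set of finite measure $\psi(u,v)$.

Fix $o\in Z$ and let $A_u$ be the set of walls separating $u$ from $o$. Then $\psi(u,v)=\nu(A_u\sd A_v)$, and the VC-dimension of $Z$ is that of the family $\{A_u:u\in Z\}$.

For a continuous function $\varphi$ on a locally compact group $\Gamma$, the \emph{Herz--Schur norm} of $\varphi$ is the Schur norm of the matrix $(\varphi(h^{-1}g))_{g,h\in\Gamma}$. The group is \emph{weakly amenable with Cowling--Haagerup constant $1$} if the constant function $1$ is a limit, uniformly on compact sets, of continuous compactly supported functions of Herz--Schur norm at most $1$. Convolution with an approximate identity shows that this agrees with the definition through the Fourier algebra; see \cite{CH,Ver2}.

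\section{Random clusters}\label{clusters}

Both upper bounds will be reduced to families of small sets. In this section we describe the random partition that performs the reduction.

Let $\mcs\subseteq2^X$ have VC-dimension at most $d$. For every $Y\subseteq X$, fix an orientation of $G_{\le1}(\mcs|_Y)$ as in Lemma \ref{orientation}. For $A\in\mcs$, let $\out_Y(A)$ be the set of $x\in Y$ for which there is an edge directed from $A\cap Y$ to $(A\cap Y)\sd\{x\}$. Thus $|\out_Y(A)|\le d$. Define the \emph{center} of $A$ by
\[
c_Y(A)=A\sd\{x\in X\setminus Y:\ x\in\out_{Y\cup\{x\}}(A)\}.
\]
The center need not belong to $\mcs$.

\begin{lemma}\label{center}
\textup{(i)} If $A,B\in\mcs$ and $A\cap Y=B\cap Y$, then $c_Y(A)=c_Y(B)$.

\textup{(ii)} Let $D\subseteq X$, let $0<p<1$, and let $Y$ be a $p$-random subset of $X\setminus D$. Then every $A\in\mcs$ satisfies
\[
\EE\,\big|(A\sd c_Y(A))\setminus D\big|\le d\,\frac{1-p}{p}.
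\]
\end{lemma}

\begin{proof}
(i) The two centers agree on $Y$. Let $x\notin Y$. If $A$ and $B$ agree at $x$, then they have the same trace on $Y\cup\{x\}$, so $x$ is flipped in both or in neither. Otherwise their traces on $Y\cup\{x\}$ are the ends of an edge, and $x$ is flipped in exactly one of them.

(ii) If $x\notin D$ and $x\notin Y_0$, then $\Pr(Y=Y_0)=\frac{1-p}p\Pr(Y=Y_0\cup\{x\})$. Hence the expectation equals
\[
\sum_{x\notin D}\Pr\big(x\notin Y,\ x\in\out_{Y\cup\{x\}}(A)\big)
=\frac{1-p}{p}\sum_{x\notin D}\Pr\big(x\in\out_Y(A)\big)
=\frac{1-p}{p}\,\EE|\out_Y(A)|.\qedhere
\]
\end{proof}

For an integer $n$, group the sets $A\in\mcs$ with $|A\sd c_Y(A)|\le n$ according to their traces on $Y$. We call the resulting classes the \emph{$(Y,n)$-clusters}. They are disjoint, but they need not cover $\mcs$. By Lemma \ref{center}(i), all members of a cluster have the same center. Twisting by it turns the cluster into a family of sets of size at most $n$, with the same distances and with VC-dimension at most $d$.

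\section{Proof of Theorem \ref{density}}

We bound the density inside a cluster, and then show that each edge lies in a cluster with good probability. Two examples give the lower bound. Throughout the section,
\[
r=\lceil k/2\rceil,\qquad h=\lfloor k/2\rfloor,\qquad a=\min\{d,k\},\qquad b=\max\{d,k\},\qquad j=\min\{d,r\}.
\]

\subsection{Families of small sets}

\begin{lemma}\label{localdensity}
Let $\mcf$ be a family of sets of size at most $n$ with VC-dimension at most $d$. If $G_{\le k}(\mcf)$ has clique number at most $\omega$, then it has at most $\Phi_j(n)\,\omega\,|\mcf|$ edges.
\end{lemma}

\begin{proof}
Orient each edge from the larger set to the smaller one, breaking ties arbitrarily. The members of $\mcf$ in a Hamming ball of radius $h$ form a clique. It therefore suffices to cover the out-neighbors of each $A$ by $\Phi_j(n)$ such balls.

An out-neighbor $B$ satisfies $|B\setminus A|\le|A\setminus B|$, so $|B\setminus A|\le h$. Hence $B$ is within distance $h$ of $A\cap B$. By Sauer's lemma, this gives a cover by at most $\Phi_d(n)$ balls.

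For a second cover, choose $R\subseteq A\setminus B$ of size $\min\{r,|A\setminus B|\}$. The distance from $B$ to $A\setminus R$ is $|A\sd B|-|R|$. It is at most $k-r=h$ if $|R|=r$, and it equals $|B\setminus A|\le h$ otherwise. There are at most $\Phi_r(n)$ choices for $R$. We take the smaller of the two covers.
\end{proof}

\subsection{The upper bound}
Let $Y$ be a $p$-random subset of $X$, where $p=d/(d+b)$. Let $AB$ be an edge and put $D=A\sd B$. Then
\[
\Pr(Y\cap D=\varnothing)\ge(1+d/b)^{-k}\ge e^{-dk/b}=e^{-a}.
\]
Condition on this event. Now $Y$ is a $p$-random subset of $X\setminus D$, and $A$ and $B$ have a common center $C$. By Lemma \ref{center}(ii), the set $(A\sd C)\setminus D=(B\sd C)\setminus D$ has expected size at most $b$. With probability at least $1/2$ it has size at most $2b$, and then $A$ and $B$ are both within distance $2b+k\le3b$ of $C$.

Each edge therefore lies inside a $(Y,3b)$-cluster with probability at least $e^{-a}/2$. By Lemma \ref{localdensity}, the clusters always contain at most $\Phi_j(3b)\,\omega|V|$ edges in total. Taking expectations gives
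\[
|E|\le2e^a\,\Phi_j(3b)\,\omega|V|.
\]
Finally, $\Phi_j(3b)\le(3eb/j)^j$ and $\binom{d+r}{d}=\binom{d+r}{j}\ge(b/2j)^j$. Since $1\le j\le a$ and $12e^2<90$,
\[
\frac{|E|}{|V|}\le2(6e^2)^a\binom{d+r}{d}\omega\le90^a\binom{d+r}{d}\omega .
\]

\subsection{The lower bound}
The first example realizes a Hamming graph with more than $(k/2d)^d$ factors as $G_{\le k}(\mcs)$ for a family of VC-dimension at most $d$.

\begin{example}\label{hamming}
Let $d,k,q\ge2$. Write $h=d(s-1)+\ell$ with $0\le\ell<d$, so that $s>k/2d$. Put $I=[s]^d$ and $N=s^d$. For $i\in[d]$ and $t\in[s]$, let $H_{it}=\{y\in I:y_i=t\}$. To each function $u:I\to[q]$ assign the set $A_u$ consisting of the $ds$ triples
\[
\big(i,\ t,\ u|_{I\setminus H_{it}}\big),\qquad i\in[d],\ t\in[s],
\]
together with $\ell$ private elements that belong to no other set. Call $i$ the \emph{type} of the triple. Let $\mcs$ be the family of all the sets $A_u$.

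Let $u\ne v$, and let $\Delta\subseteq I$ be the set on which they differ. The elements of $A_u\cap A_v$ correspond to the pairs $(i,t)$ with $\Delta\subseteq H_{it}$. So $A_u\cap A_v$ contains at most one element of each type, and it has $d$ elements exactly when $|\Delta|=1$. Consequently $|A_u\sd A_v|=2h$ if $|\Delta|=1$, and $|A_u\sd A_v|\ge2h+2>k$ otherwise. Thus $G_{\le k}(\mcs)$ is the Cartesian product of $N$ copies of $K_q$. It has clique number $q$ and density $N(q-1)/2\ge Nq/4$.

Suppose that a set of size $d+1\ge3$ is shattered. Any two of its elements then lie together in at least two members of $\mcs$. Hence it contains no private element, and no two elements of the same type. This is impossible, as there are only $d$ types. So $\mcs$ has VC-dimension at most $d$.

If $k\ge d$, then $\binom{d+r}{d}\le(2ek/d)^d\le(4e)^dN$. The ratio of density to clique number is then at least $(16e)^{-d}\binom{d+r}{d}$.
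\end{example}

\begin{example}\label{cube}
Let $k<d$ and $\mcs=2^{[d]}$. The density of $G_{\le k}(\mcs)$ is at least $\frac12\binom dk\ge\frac12(d/k)^k$.

To bound $\omega$, twist a clique so that it contains $\varnothing$, and let $A$ be a largest member. Then $|A|\le k$, and each member $B$ has $|B\setminus A|\le h$. Hence $\omega\le2^k\Phi_h(d)\le2^k(3ed/k)^h$, where we used that $h=0$ or $h\ge k/3$. Also $\binom{d+r}{d}\le(4ed/k)^r$. As $r+h=k$, the ratio of density to clique number is at least
\[
\tfrac12(8e)^{-k}\binom{d+r}{d}\ge(16e)^{-k}\binom{d+r}{d}.
\]
\end{example}

Since $16e<90$, the two examples complete the proof of Theorem \ref{density}.

\begin{remark}
The upper bound applies to all subfamilies. So the degeneracy and the chromatic number of $G_{\le k}(\mcs)$ are also $O_{d,k}(\omega)$.

For $k=2$ we get $|E|/|V|=O(d\omega)$, which answers \cite[Question 2]{CLR}. It also answers \cite[Question 1]{CLR} for even families. Indeed, let $s^*$ be the star-VC-dimension defined there. Shattered sets yield star-shattered pairs, so the VC-dimension is at most $s^*$. By \cite[Lemma 5]{CLR}, a clique with at least five vertices becomes $\{\varnothing\}\cup\{\{x,y\}:y\in Y\}$ after twisting by one of its members. Hence $\omega\le\max\{4,s^*\}$, and the density is $O((s^*)^2)$.
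\end{remark}

\section{Proof of Theorem \ref{schur}}

We first show that a signed measure on $\mcs$ cannot cancel too much when coordinates are erased. By duality, bounded functions on $\mcs$ are polynomials with small coefficients. This bounds the Schur norm inside a cluster. An absorption argument then passes from the clusters to the whole family.

\subsection{Signed measures and interpolation}
For $\mu:\mcs\to\mathbb C$, $Y\subseteq X$, $T\subseteq Y$, and $\sigma\subseteq X$, put
\[
\mu_Y(T)=\sum_{A\in\mcs:\ A\cap Y=T}\mu(A),\qquad\widehat\mu(\sigma)=\sum_{A\in\mcs:\ A\supseteq\sigma}\mu(A).
\]

\begin{lemma}\label{erasure}
Let $\mcs$ have VC-dimension at most $d$, let $0<p\le1$, and let $Y$ be a $p$-random subset of $X$. Then $\EE\|\mu_Y\|_1\ge p^{2d}\|\mu\|_1$ for every $\mu:\mcs\to\mathbb C$.
\end{lemma}

\begin{proof}
Fix $Y$ for the moment. Deleting $x\in Y$ merges the two ends of each edge of $G_{\le1}(\mcs|_Y)$ in direction $x$, and merges nothing else. An edge directed from $T$ to $T'$ lowers the $\ell_1$-norm by
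\[
|\mu_Y(T)|+|\mu_Y(T')|-|\mu_Y(T)+\mu_Y(T')|\le2|\mu_Y(T)|.
\]
Summing over the edges, oriented as in Lemma \ref{orientation}, we obtain
\[
\sum_{x\in Y}\big(\|\mu_Y\|_1-\|\mu_{Y\setminus\{x\}}\|_1\big)\le2d\,\|\mu_Y\|_1 .
\]
Now let $g(p)=\EE\|\mu_Y\|_1$. Differentiating one coordinate at a time gives
\[
g'(p)=\sum_{x\in X}\EE\big(\|\mu_{Y\cup\{x\}}\|_1-\|\mu_{Y\setminus\{x\}}\|_1\big).
\]
The difference indexed by $x$ is independent of the event $x\in Y$. So the expectation of the preceding inequality reads $pg'(p)\le2d\,g(p)$. Therefore $p^{-2d}g(p)$ is nonincreasing on $(0,1]$, and $g(1)=\|\mu\|_1$.
\end{proof}

\begin{lemma}\label{interpolation}
Let $\mcs\subseteq2^X$ have VC-dimension at most $d$, let $0<p\le1$, and let $f:\mcs\to\mathbb C$ satisfy $|f|\le1$. Then there are numbers $\alpha(\sigma)$, $\sigma\subseteq X$, such that
\[
f(A)=\sum_{\sigma\subseteq A}\alpha(\sigma)\quad\text{for all }A\in\mcs,\qquad|\alpha(\sigma)|\le p^{-2d}(2p)^{|\sigma|}.
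\]
\end{lemma}

\begin{proof}
By inclusion--exclusion, $\mu_Y(T)=\sum_{T\subseteq\sigma\subseteq Y}(-1)^{|\sigma\setminus T|}\widehat\mu(\sigma)$. Hence $\|\mu_Y\|_1\le\sum_{\sigma\subseteq Y}2^{|\sigma|}|\widehat\mu(\sigma)|$. Taking expectations and using Lemma \ref{erasure},
\[
\Big|\sum_{A\in\mcs}f(A)\mu(A)\Big|\le\|\mu\|_1\le\sum_{\sigma\subseteq X}p^{-2d}(2p)^{|\sigma|}|\widehat\mu(\sigma)|.
\]
So $\widehat\mu\mapsto\sum_Af(A)\mu(A)$ is a well-defined linear functional of norm at most $1$ on a subspace of a weighted $\ell_1$-space. By the Hahn--Banach theorem it has the form $\sum_\sigma\alpha(\sigma)\widehat\mu(\sigma)$, with the stated bounds on $\alpha$. It remains to take for $\mu$ the unit mass at $A$.
\end{proof}

\subsection{Families of small sets}

\begin{proposition}\label{localschur}
Let $n\ge d\ge1$, and let $\mcf\subseteq 2^X$ be a family of sets of size at most $n$ with VC-dimension at most $d$. Then $\sn{M_k(\mcf)}\le(en/d)^{2d}$ for every $k$.
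\end{proposition}

\begin{proof}
The entry of $M_k(\mcf)$ at $(A,B)$ is the average of $z^{-k}z^{|A|}z^{|B|}z^{-2|A\cap B|}$ over the unit circle. By (S2) and convexity, it suffices to bound the norm of the matrix $(z^{-2|A\cap B|})$ for each fixed $z$ with $|z|=1$.

Put $p=d/n$. For each $A\in\mcf$, apply Lemma \ref{interpolation} to the function $T\mapsto z^{-2|T|}$ on the trace $\mcf|_A$. This gives coefficients $\alpha_A(\sigma)$, $\sigma\subseteq A$, with
\[
z^{-2|A\cap B|}=\sum_{\sigma\subseteq A\cap B}\alpha_A(\sigma)\qquad(B\in\mcf).
\]
Define vectors indexed by the subsets of $X$, with all other coordinates zero, by
\[
\xi_A(\sigma)=(2p)^{-|\sigma|/2}\alpha_A(\sigma)\quad(\sigma\subseteq A),\qquad
\eta_B(\sigma)=(2p)^{|\sigma|/2}\quad(\sigma\subseteq B).
\]
Then $\langle\xi_A,\eta_B\rangle=z^{-2|A\cap B|}$. Moreover $\|\xi_A\|^2\le p^{-4d}(1+2p)^n$ and $\|\eta_B\|^2\le(1+2p)^n$. So the norm is at most $p^{-2d}(1+2p)^n\le(n/d)^{2d}e^{2d}$.
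\end{proof}

\subsection{From clusters to the whole family}

\begin{proposition}\label{localization}
Let $d,k\ge1$ and let $\mcs$ have VC-dimension at most $d$. Let $L$ be the maximum of $\sn{M_k(\mcf)}$ over all subfamilies $\mcf\subseteq\mcs$ contained in a Hamming ball of radius $144dk$. Then $\sn{M_k(\mcs)}\le5L$.
\end{proposition}

\begin{proof}
Write $M=M_k(\mcs)$ and $n=144dk$. Let $Y$ be a $p$-random subset of $X$ with $p=1/(k+1)$. By Lemma \ref{center}(ii) with $D=\varnothing$ and Markov's inequality, a given $A$ lies in no $(Y,n)$-cluster with probability at most $1/144$. Consider the matrices
\begin{align*}
K(A,B)&=\Pr(A\cap Y=B\cap Y)=(1-p)^{|A\sd B|},\\
K'(A,B)&=\Pr(A\text{ and }B\text{ lie in a common }(Y,n)\text{-cluster}).
\end{align*}

Let $\xi_A$ be the vector indexed by the pairs $(Y_0,T)$ with $T\subseteq Y_0\subseteq X$, whose coordinate is $\Pr(Y=Y_0)^{1/2}$ if $A\cap Y_0=T$, and $0$ otherwise. Obtain $\xi'_A$ from $\xi_A$ by setting to zero the coordinates for which $A$ lies in no $(Y_0,n)$-cluster. Then $\|\xi'_A\|\le\|\xi_A\|=1$ and $\|\xi_A-\xi'_A\|\le1/12$. The matrices $K$ and $K'$ are the Gram matrices of these two systems, so
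\[
(K-K')(A,B)=\langle\xi_A-\xi'_A,\xi_B\rangle+\langle\xi'_A,\xi_B-\xi'_B\rangle .
\]
Hence $\sn{K-K'}\le1/6$.

The matrix $M\circ K'$ is an average of block-diagonal matrices whose nonzero blocks are of the form $M_k(\mcf)$, with $\mcf$ a cluster. By (S2), $\sn{M\circ K'}\le L$. On the other hand, $M\circ K=(1-p)^kM$ and $(1-p)^k\ge1/e$. By (S1),
\[
e^{-1}\sn M\le\sn{M\circ K'}+\sn{M\circ(K-K')}\le L+\tfrac16\sn M .
\]
Since $\sn M$ is finite and $1/e-1/6>1/5$, the result follows.
\end{proof}

\subsection{Conclusion of the proof}
Twist each ball in Proposition \ref{localization} by its center and apply Proposition \ref{localschur} with $n=144dk$. This gives
\[
\sn{M_k(\mcs)}\le5(144ek)^{2d}\le5(400k)^{2d}.
\]

For the lower bound, take the family of Example \ref{hamming} with $q=2N$. As $k$ is even, $M_k(\mcs)$ is the adjacency matrix of the product of $N$ copies of $K_q$. It has trace zero, and $-N$ is an eigenvalue of multiplicity $(q-1)^N$. By (S3),
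\[
\sn{M_k(\mcs)}\ge2N(1-1/q)^N\ge N>(k/2d)^d.
\]
This proves Theorem \ref{schur}.

\begin{remark}\label{ample}
The exponent improves to $d$ for \emph{ample} families, which include median graphs. A family is ample if, for every shattered set $\sigma$, it contains a cube $\{R\cup\tau:\tau\subseteq\sigma\}$ with $R\cap\sigma=\varnothing$. This property passes to traces and twistings \cite{BCDK}.

Let $|f|\le1$ on an ample family of VC-dimension at most $d$ on at most $n$ elements. Write $f(A)=\sum_{\sigma\subseteq A}\alpha(\sigma)$ with $\alpha$ supported on shattered sets. This is possible because a missing trace on $\sigma$ expresses the monomial of $\sigma$ through smaller ones. The alternating sum of $f$ over the above cube gives $|\sum_{\rho\subseteq R}\alpha(\sigma\cup\rho)|\le2^{|\sigma|}$. By downward induction, $\alpha(\sigma)=O_d(n^{d-|\sigma|})$. Using these coefficients in the proof of Proposition \ref{localschur}, with $1/n$ in place of $2p$, gives the bound $O_d(n^d)$. Proposition \ref{localization} then yields $\sn{M_k(\mcs)}=O_d(k^d)$.
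\end{remark}

\section{Proof of Theorem \ref{groups}}

We transfer Theorem \ref{schur} to measured walls as a bound on $e^{-\zeta\psi}$ for complex $\zeta$. Averaging over $\zeta$ then produces compactly supported multipliers. Below, $C_d$ denotes a constant depending only on $d$, which may change from line to line.

\subsection{Complex exponentials of the wall pseudometric}

\begin{proposition}\label{analytic}
Let $Z$ be a space with measured walls of VC-dimension at most $d$, where $d\ge1$. For all $t>0$ and $s\in\mathbb R$,
\[
\sn{e^{-t(1+is)\psi}}\le1+C_d\big(|s|+|s|^{4d+2}\big),
\]
where the exponential is taken entrywise.
\end{proposition}

\begin{proof}
By (S4) we may restrict all matrices to a finite set $F\subseteq Z$. The sets $A_u$, $u\in F$, cut their union into finitely many nonempty atoms, each of finite measure. Fix $\lambda>0$. Independently for each atom $P$, take a Poisson number of tokens with mean $\lambda\nu(P)$. Let $B_u$ be the set of all tokens of the atoms contained in $A_u$.

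A set shattered by the $B_u$ has at most one token from each atom. Replacing its tokens by walls from the corresponding atoms gives a set shattered by the $A_u$. So the family $\{B_u\}$ has VC-dimension at most $d$. By Theorem \ref{schur} and (S2), for $|z|<1$,
\begin{equation}\label{power}
\sn{\big(z^{|B_u\sd B_v|}\big)_{u,v\in F}}\le1+\sum_{k\ge1}5(400k)^{2d}|z|^k\le C_d(1-|z|^2)^{-2d-1}.
\end{equation}

The variable $|B_u\sd B_v|$ is Poisson with mean $\lambda\psi(u,v)$. The expectation of the matrix in \eqref{power} is therefore $e^{-\lambda(1-z)\psi}$. Given $\zeta$ with $\re\zeta>0$, choose
\[
\lambda=|\zeta|^2/\re\zeta,\qquad z=1-\zeta/\lambda .
\]
Then $1-|z|^2=(\re\zeta/|\zeta|)^2$, and so
\begin{equation}\label{sector}
\sn{e^{-\zeta\psi}}\le C_d\,(|\zeta|/\re\zeta)^{4d+2}.
\end{equation}
This proves the proposition for $|s|\ge1/2$.

For real $\zeta=t$ we have $z=0$, and the first inequality in \eqref{power} gives $\sn{e^{-t\psi}}\le1$. By \eqref{sector}, the holomorphic matrix-valued function $w\mapsto e^{-t(1+w)\psi}-e^{-t\psi}$ has Schur norm at most $C_d$ on the disc $|w|\le1/2$. It vanishes at $0$, so by the Schwarz lemma its norm on this disc is at most $2C_d|w|$. Taking $w=is$ settles the case $|s|\le1/2$.
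\end{proof}

\subsection{Compactly supported multipliers}
Choose a rapidly decreasing probability density $\beta$ on $\mathbb R$ whose Fourier transform $\widehat\beta(x)=\int\beta(s)e^{-isx}\,ds$ has compact support. For instance, normalize the squared modulus of the Fourier transform of a smooth bump function. For $0<\varepsilon<1$ and $x\ge0$, put
\[
f_\varepsilon(x)=e^{-\varepsilon x}\,\widehat\beta(\varepsilon^2x)=\int\beta(s)\,e^{-\varepsilon(1+i\varepsilon s)x}\,ds,
\]
and let $\varphi_\varepsilon(g)=f_\varepsilon(\psi(go,o))$.

Since $g\mapsto\psi(go,o)$ is continuous and proper, $\varphi_\varepsilon$ is continuous and compactly supported. As $\varepsilon\to0$, it tends to $1$ uniformly on compact sets. By invariance, $\varphi_\varepsilon(h^{-1}g)=f_\varepsilon(\psi(go,ho))$. Applying Proposition \ref{analytic} under the integral on each finite submatrix, we see that the Herz--Schur norm of $\varphi_\varepsilon$ is at most
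\[
\int\beta(s)\Big(1+C_d\big(|\varepsilon s|+|\varepsilon s|^{4d+2}\big)\Big)ds=1+O_d(\varepsilon).
\]
Dividing $\varphi_\varepsilon$ by this bound gives the required functions. This proves Theorem \ref{groups}.

\begin{example}\label{spaces}
Theorem \ref{groups} applies to the following spaces. It also applies to their finite $\ell_1$-products, since the VC-dimension is additive under products.
\begin{itemize}
\item[(a)] CAT(0) cube complexes of dimension $d$, and median spaces of rank $d$ with the measured walls of \cite{CDH}. Shattered walls cross pairwise, so the VC-dimension is at most $d$.
\item[(b)] Real hyperbolic $n$-space, with the invariant measure on hyperplanes. By the Crofton formula \cite{Rob}, $\psi$ is a multiple of the hyperbolic metric. In the Klein model the walls are given by affine hyperplanes, and $n+1$ of these cannot cut $\mathbb R^n$ into $2^{n+1}$ parts. So the VC-dimension is at most $n$.
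\item[(c)] Partial cubes, that is, isometric subgraphs of possibly infinite hypercubes, of finite VC-dimension. The dimension of the dual cube complex is not bounded in terms of the VC-dimension: the cycle of length $2m\ge4$ has VC-dimension $2$ and $m$ pairwise crossing walls.
\end{itemize}
\end{example}

\section{Final discussion}

The density inequality for traces entered the proof of Theorem \ref{schur} twice. It produced clusters of radius $O(dk)$, and it limited cancellation in signed measures. No geometry was needed beyond this, which is why cube complexes and real hyperbolic spaces can be treated together.

Theorem \ref{density} has the right order of magnitude whenever $k$ is fixed or $d\ge2$ is fixed. Theorem \ref{schur} determines the exponent of $k$ only within a factor of two. The loss occurs in Lemma \ref{erasure}, and Remark \ref{ample} avoids it for ample families.

\begin{question}
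Is $\sn{M_k(\mcs)}=O_d(k^d)$ for every family of VC-dimension at most $d$?
\end{question}

For $|z|<1$, the matrix $(z^{|A\sd B|})$ on a product of $d$ regular trees of infinite degree has Schur norm $\big(|1-z^2|/(1-|z|^2)\big)^d$; this follows from \cite{HSS}. We know of no family of VC-dimension $d$ for which the norm is larger.

Proper actions on spaces with measured walls characterize the Haagerup property of second countable locally compact groups \cite{CMV,CDH}. We have not determined which of these groups admit such an action of finite VC-dimension. By Theorem \ref{groups}, the group $(\mathbb Z/2)\wr F_2$ does not. The groups $SU(n,1)$ have both the Haagerup property and Cowling--Haagerup constant $1$, so they are a natural test case.

\begin{question}
For $n\ge2$, does $SU(n,1)$ have an action as in Theorem \ref{groups}?
\end{question}

\end{document}
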